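# The Limits of Adaptive Hellinger Confidence Balls for Besov Root Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Taking square roots of bin counts makes density estimation resemble Gaussian regression for $\sqrt f$. Brown, Cai, Zhang, Zhao and Zhou (2010) suggested using this resemblance to carry adaptive confidence sets from regression over to densities. We determine how far this can be done by any method.

Consider Hellinger balls with coverage $1-\eta>1/2$ over the densities on $[0,1]$ whose root lies in a ball of $B^\beta_{2,\infty}$. We find the exact order of the smallest possible radius on the subclass where $f\ge\epsilon$ and $\sqrt f$ lies in a ball of $B^\alpha_{p,q}$, with $\alpha>\max(\beta,1/p-1/2)$. We assume that the Besov radii are large enough, that $\epsilon=\epsilon_0n^{-\theta}$ with $0\le\epsilon_0\le1/4$ and $\theta\ge0$, and that $q\le p$ if $p(2\alpha+1)=4$. When $p(2\alpha+1)\ge4$ the regression rate is attained, even with $\epsilon=0$. When $p(2\alpha+1)<4$ a new term appears. For $\epsilon=0$ it rules out adaptation for every $\beta<\alpha$, whereas regression allows adaptation for all $\alpha\le2\beta$. We also find the power of $n$ at which the floor $\epsilon$ restores adaptation.

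The lower bound hides a rough perturbation behind rare spikes that match its moments. The upper bound uses a blockwise damped chi-square statistic.

**Keywords:** Adaptation; Besov space; Confidence ball; Density estimation; Hellinger distance; Moment matching; Root transform.

**AMS Subject Classification:** Primary 62G15; Secondary 62G07, 62C20.

## 1 Introduction

The root-unroot algorithm of Brown, Cai, Zhang, Zhao and Zhou (2010) bins a sample of size $n$ from a density $f$ and treats the square roots of the counts as regression data for $\sqrt f$. Squared error in the regression corresponds to the square of the Hellinger distance $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. That paper proves adaptive risk bounds over a range of Besov classes, assuming $f\ge\epsilon>0$. It also points to two extensions. Its Remark 1 proposes importing confidence sets from regression, and its Remark 2 indicates that the floor $\epsilon$ can be relaxed. Here we find the limits of these extensions for confidence balls.

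The regression benchmark is well understood. Suppose that $g$ is observed in white noise of level $n^{-1/2}$ and that coverage is required over a ball of $B^\beta_{2,\infty}$. Robins and van der Vaart (2006) construct a confidence ball whose radius is of the order of the loss of an arbitrary pilot estimator plus $n^{-2\beta/(4\beta+1)}$. With an adaptive pilot, the radius on a ball of $B^\alpha_{p,q}$ is of order

$$\rho_n^G=n^{-\frac{\alpha}{2\alpha+1}}\vee n^{-\frac{2\beta}{4\beta+1}}\tag{1}$$

for every $\alpha>\max(\beta,1/p-1/2)$. The radius thus adapts to smoothness up to $2\beta$, whatever the value of $p$. See also Li (1989), Juditsky and Lambert-Lacroix (2003), Baraud (2004) and Cai and Low (2006).

For point estimation the analogy holds throughout this range. If $\sqrt f\in B^\alpha_{p,q}$, the Hellinger rate $n^{-\alpha/(2\alpha+1)}$ is attained adaptively with no floor (Birgé, 2006). We show that for confidence balls the analogy ends at the curve

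$$p(2\alpha+1)=4.$$

Take large enough Besov radii, a confidence level above $1/2$, and no floor. If $p(2\alpha+1)>4$, the optimal radius has order (1). If $p(2\alpha+1)<4$, it has order

$$n^{-\frac{2\beta}{4\beta+1}}\vee(n\log n)^{-\frac{\beta(4-p)}{8\beta+4-p(2\alpha+1)}}.$$

The second term exceeds the estimation rate by a power of $n$, however close $\beta$ is to $\alpha$. The window of adaptation therefore disappears entirely. Our theorems also give the exact order under a floor $\epsilon_0n^{-\theta}$. At low smoothness even a constant floor can fail to restore (1).

The closest results for densities concern $L_2$ confidence balls under boundedness assumptions. See Robins and van der Vaart (2006), Lerasle (2012) and Bull and Nickl (2013). They translate to Hellinger distance when the densities are bounded both above and below, and in that theory the window is again $[\beta,2\beta]$. Khan and Randrianarisoa (2026) find a shorter window under local privacy constraints. The asymptotic equivalence theorem of Nussbaum (1996) needs a floor and Hölder smoothness above $1/2$. Ray and Schmidt-Hieber (2019) show that equivalence fails for small densities, but this does not by itself imply different rates. To our knowledge the optimal Hellinger radius was not known in the present setting on either side of the curve.

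The methods owe much to distribution testing. Acharya, Daskalakis and Kamath (2015) and Daskalakis, Kamath and Wright (2018) show that a test can cheaply tolerate chi-square error in its null hypothesis. The latter paper shows that tolerating Hellinger error is expensive; see also Canonne, Jain, Kamath and Li (2022). Moment-matching lower bounds appear in Lepski, Nemirovski and Spokoiny (1999), and for Poisson mixtures in Valiant and Valiant (2011) and Wu and Yang (2016). Chebyshev polynomials were used by Wu and Yang (2019) to resolve small Poisson means. The new work here is to find exactly how much moment matching a Besov constraint permits, and to build a statistic with precisely that tolerance.

Section 2 introduces a transform of Poisson counts. Section 3 reduces the problem to bin probabilities, and Section 4 constructs the confidence ball. The theorems are stated in Section 5, illustrated in Section 6 and proved in Section 7.

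## 2 Reciprocal transform

The quantity $(\sqrt\Lambda-\sqrt a)^2$ is within a factor two of $(\Lambda-a)^2/(a+\Lambda)$. From a Poisson count with mean $\Lambda$, the numerator can be estimated without bias. The next lemma matches the mean of the reciprocal of the denominator up to constants, even when $a$ is much smaller than one.

**Lemma 1** *For every $a>0$ there is a function $v_a$ on the nonnegative integers such that, for all $\Lambda\ge0$, with $X\sim\mathrm{Poisson}(\Lambda)$ and $u=a/(a+\Lambda)$,*

$$cu\le \mathbb E v_a(X)\le Cu,\qquad \operatorname{Var}v_a(X)\le \frac{Ce^{C/a}u^2}{1+a+\Lambda}.\tag{2}$$

*The constants $c,C>0$ are absolute.*

If the variance may be inflated by a small power of $n$, then $a$ can be of order $1/\log n$. This produces the factor $\log n$ in the optimal radius.

## 3 Confidence balls through binned counts

Fix an integer $r\ge1$, and let $\omega_r$ be the modulus of smoothness of order $r$ on $[0,1]$. For $0<\alpha<r$ and $0<p,q\le\infty$ define

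$$\|g\|_{B^\alpha_{p,q}}=\|g\|_p+\big\|\big(2^{j\alpha}\omega_r(g,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q},$$

$$\mathcal F^\alpha_{p,q}(M,\epsilon)=\Big\{f:\ f\ge\epsilon,\ \int_0^1f=1,\ \|\sqrt f\|_{B^\alpha_{p,q}}\le M\Big\}.$$

Smoothness is imposed on the regression function $g=\sqrt f$. For the densities treated by Brown et al. (2010), which are bounded above and below, this is the same as imposing it on $f$, up to a change of radius.

Fix $0<\beta<r$ and let $\mathcal H=\mathcal F^\beta_{2,\infty}(M_0,0)$ be the model. A ball with centre $\hat f$ and radius $\hat\rho$, possibly randomized, is *honest* over a class if

$$\mathbb P_f\{H(f,\hat f)\le\hat\rho\}\ge1-\eta$$

for every $f$ in that class.

Let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$, and let $\|\cdot\|_I$ be the norm of $L_2(I)$. For $T=2^J$ the members of $\mathcal D_J$ are called *bins*. For nonnegative integrable functions put

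$$H_T^2(f,f')=\sum_{I\in\mathcal D_J}\big(\|\sqrt f\|_I-\|\sqrt{f'}\|_I\big)^2.$$

This depends only on the bin masses, and $H_T\le H$. Within the model there is a converse, at any smoothness and with no floor.

**Lemma 2** *There is $C_0=C_0(r,\beta,M_0)$ such that, for $f,f'\in\mathcal H$ and $T=2^J\ge4r$,*

$$H^2(f,f')\le C_0\big\{H_T^2(f,f')+T^{-2\beta}\big\}.$$

It is therefore enough to find an upper confidence bound for the binned distance from $f$ to a pilot estimate.

Let $\Sigma_D$ consist of the piecewise polynomials of degree less than $r$ on partitions of $[0,1]$ into at most $D$ dyadic intervals. Let $\sigma_D(g)$ be the $L_2$ distance from $g$ to $\Sigma_D$. We use Theorem 6 of Birgé (2006), in the form given in Theorem 1 and Section 2.3 of Baraud and Birgé (2014):

> Given countably many finite-dimensional subspaces $V\subset L_2$ and weights with $\sum_V\pi_V\le1$, there is an estimator $\tilde g$, based on $n$ observations from $f=g^2$, such that $\mathbb E\|\tilde g-g\|_2^2\le C\inf_V\{\operatorname{dist}^2(g,V)+((\dim V\vee1)-\log\pi_V)/n\}$ for every density $f$.

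There are at most $4^k$ dyadic partitions with $k$ intervals, so each can be given weight $8^{-k}$. The first $\lfloor n/2\rfloor$ observations then yield a pilot $\tilde g$ with

$$\mathbb E\|\tilde g-g\|_2^2\le C\{\sigma_D^2(g)+D/n\}\qquad\text{for all }D\ge1.\tag{3}$$

Put $N=n/10$. From the remaining observations take four disjoint subsamples with independent $\mathrm{Poisson}(N)$ sizes. If there are too few observations, which has probability at most $e^{-cn}$, report the ball of radius $\sqrt2$ around the uniform density. This ball contains every density. The convention cannot reduce coverage, and it adds at most $2e^{-cn}$ to $\mathbb E\hat\rho^2$. We may thus analyze the subsamples as four independent Poisson processes with intensity $Nf$. Their counts in an interval $I$ are denoted by $Q_I,Q_I^{(1)},Q_I^{(2)},Q_I^{(3)}$.

## 4 Blocks and the damped chi-square statistic

Fix $T=2^J$ and real numbers $1\le D\le T$ and $L\ge1$. Let $\tilde g_D$ be a closest point to $\tilde g$ in $\Sigma_D$. Bisect the intervals of its partition until each has length at most $1/D$. This gives at most $3D$ intervals, called *pieces*. On each piece $P$ define

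$$\tilde f=\tilde g_D^2+\frac1{N|P|}.$$

Thus $N\tilde f\ge D$. Since $\|\tilde g_D-g\|_2\le2\|\tilde g-g\|_2+\sigma_D(g)$ and $g\ge0$, (3) gives

$$\mathbb E\,NH^2(f,\tilde f)\le2N\,\mathbb E\|\tilde g_D-g\|_2^2+6D\le C\{n\sigma_D^2(g)+D\}.\tag{4}$$

For an interval $I$ put

$$\Lambda_I=N\int_If,\qquad\lambda_I=N\int_I\tilde f,\qquad U_I=\frac{(Q_I-\lambda_I)^2-Q_I}{\lambda_I}.$$

A *light block* is a maximal dyadic interval $B$ with $|B|\ge1/T$ and $\lambda_B<1/L$. Each bin outside the light blocks is a *heavy block*. The blocks partition $[0,1]$. A light block is *regular* if $\sup_B\tilde f\le4^r\inf_B\tilde f$, and *irregular* otherwise. With $V_B^{(l)}=v_{\lambda_B}(Q_B^{(l)})$, define

$$S=\sum_{B}V_B^{(1)}U_B+\sum_{B\ \mathrm{regular}}V_B^{(1)}V_B^{(2)}V_B^{(3)}\sum_{I\in\mathcal D_J,\,I\subset B}U_I.\tag{5}$$

The first sum measures the Hellinger distance between the block masses. The second looks inside the blocks, and its weights damp any block that contains a large spike.

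**Proposition 1** *Let $\bar S=\mathbb E(S\mid\tilde g)$. There is $C_1=C_1(r)\ge1$ such that, for every density $f$, we have $\bar S\ge0$ and*

$$NH_T^2(f,\tilde f)\le C_1(\bar S+D),\qquad \operatorname{Var}(S\mid\tilde g)\le e^{C_1L}\frac{T}{D^2}(\bar S+D)^2.\tag{6}$$

### 4.1 The confidence ball

Let $K_0=\max\{4r,(14e^{C_1}/\eta)^2\}$. For $T=2^J$ put

$$D_T=nT^{-2\beta},\qquad L_T=1\vee\frac{\log(D_T^2/T)}{2C_1}.$$

Call $T$ *admissible* if $D_T\le T\le D_T^2/K_0$. This implies $T\ge D_T\ge K_0$. If no $T$ is admissible, report the ball containing all densities. Otherwise proceed as follows.

1. **Statistics:** For each admissible $T$, compute $\tilde f_T$ and $S_T$ as above, with $D=D_T$ and $L=L_T$.
2. **Resolution:** Let $\hat T$ minimize $S_T^++D_T$, and let $R$ be the minimum.
3. **Centre:** Let $\hat f$ be the first member of a fixed countable $H$-dense subset of $\mathcal H$ with $NH_{\hat T}^2(\hat f,\tilde f_{\hat T})<3C_1R$. If there is none, take the uniform density.
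4. **Radius:** Put $\hat\rho^2=121\,C_0C_1R/n$.

The procedure depends only on $\beta,M_0,r$ and $\eta$. Its purpose is to establish rates, and we make no claim of computational efficiency.

## 5 Theoretical properties

Throughout, let

$$\beta<\alpha<r,\qquad 0<p,q\le\infty,\qquad s=\alpha+\tfrac12-\tfrac1p>0,\qquad \mathcal G=\mathcal H\cap\mathcal F^\alpha_{p,q}(M,\epsilon).$$

For $p\le4$ write

$$\kappa=2-\frac p2,\qquad \tau=\kappa-\alpha p=1-sp=\frac{4-p(2\alpha+1)}2.$$

If $p(2\alpha+1)\ge4$, put $\rho_*=0$. Otherwise let $\rho_*$ be the positive solution of

$$(\rho_*^2\vee\epsilon)\,\rho_*^{2+\tau/\beta}=(n\log n)^{-\kappa}.\tag{7}$$

Explicitly,

$$\rho_*=\min\Big\{(n\log n)^{-\frac{\beta\kappa}{4\beta+\tau}},\ \big[\epsilon(n\log n)^{\kappa}\big]^{-\frac{\beta}{2\beta+\tau}}\Big\},\tag{8}$$

where the second entry is infinite if $\epsilon=0$. Finally, let

$$\rho_n=n^{-\frac{\alpha}{2\alpha+1}}\vee n^{-\frac{2\beta}{4\beta+1}}\vee\rho_*.$$

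**Theorem 1** *Let $0<\eta<1$ and $n\ge2$. The ball of Section 4.1 is honest over $\mathcal H$, and $\sup_{f\in\mathcal H}\mathbb E_f\hat\rho^2\le Cn^{-2\beta/(2\beta+1)}$.*

*Moreover, let $\epsilon=\epsilon_0n^{-\theta}$ with fixed $\epsilon_0\in[0,1/4]$ and $\theta\ge0$. If $p(2\alpha+1)=4$, assume $q\le p$. Then*

$$\sup_{f\in\mathcal G}\mathbb E_f\hat\rho^2\le C\rho_n^2.$$

*The constants do not depend on $n$.*

The main result is that no procedure does better, even if it knows all the parameters and needs coverage only over a smaller class.

**Theorem 2** *Let $0<\eta<1/2$, and let $\epsilon=\epsilon_n\in[0,1/4]$ be any sequence. There are $M_*=M_*(r,\alpha,\beta,p,q)$ and $c>0$ with the following property. If $M,M_0\ge M_*$ and $n$ is large enough, every ball that is honest over $\mathcal H'=\mathcal H\cap\mathcal F^\beta_{p,q}(M_0,\epsilon)$ satisfies*

$$\sup_{f\in\mathcal G}\mathbb P_f\{\hat\rho\ge c\rho_n\}\ge\frac{1-2\eta}2.$$

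Say that *adaptation is possible* if some balls that are honest over $\mathcal H$ have $\sup_{\mathcal G}\mathbb E\hat\rho^2=O(n^{-2\alpha/(2\alpha+1)})$.

**Corollary 1** *Under the assumptions of both theorems, the minimax expected squared radius on $\mathcal G$ has exact order $\rho_n^2$. Adaptation is possible if and only if $\alpha\le2\beta$ and one of the following holds:*

*(i) $p(2\alpha+1)\ge4$;*

*(ii) $p(2\alpha+1)<4$, $\epsilon_0>0$, and $\displaystyle\theta\le\theta_*=\frac{2\alpha-\tau(\alpha/\beta-1)}{2\alpha+1}$.*

**Remark 1** Theorem 1 of Brown et al. (2010) assumes $p\ge1$ and $(2\alpha^2-\alpha/3)/(1+2\alpha)>1/p$. These conditions imply $p(2\alpha+1)>4$. This is immediate for $\alpha>3/2$, and for $\alpha\le3/2$ it follows from $4(2\alpha^2-\alpha/3)\le(2\alpha+1)^2$. On that whole range, then, confidence balls of regression size exist with no floor at all. The range extends to the curve $p(2\alpha+1)=4$, beyond which adaptation without a floor is impossible. At $p=1$ the two boundaries meet, at $\alpha=3/2$.

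**Remark 2** In the excluded case $p(2\alpha+1)=4$, $q>p$, the proof gives the upper bound $\rho_n\log n$ for the radius. We do not determine the exact logarithmic factor there.

### 5.1 Outline of the proofs

For the lower bound, suppose there is no floor and $\sqrt f$ is of order $\rho$ on half of the interval. A perturbation of size $\rho$ at scale $\rho^{1/\beta}$ is allowed by $\mathcal H$. Most cells of that width are empty, so the perturbation shows only through an excess of cells with several observations.

Rare tall spikes cause the same excess. Coincident pairs measure $\int g^4$, while the Besov constraint charges only for $p$th powers, so spikes are cheap when $p$ is small. We choose their heights to match a logarithmic number of moments, which makes the two mixtures indistinguishable. Equation (7) states that the spikes just fit into $B^\alpha_{p,q}$.

For the upper bound, the damping in (5) truncates every local approximation error of $g$ at $(NL)^{-1/2}$. The excess mean of $S$ is then bounded by a geometric series over scales. The coarsest scale dominates when $\tau<0$ and the finest when $\tau>0$. The latter case gives (7) again.

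## 6 Examples

Each row below has $\beta<\alpha\le2\beta$, so the regression radius (1) equals the estimation rate. The last column is the optimal radius for densities.

| $p=q$ | $\alpha$ | $\beta$ | Floor $\epsilon$ | Regression | Density |
|---|---|---|---|---|---|
| 1 | 1 | 1/2 | 0 | $n^{-1/3}$ | $(n\log n)^{-3/10}$ |
| 1 | 5/4 | 3/4 | 0 | $n^{-5/14}$ | $(n\log n)^{-9/26}$ |
| 2 | 1/3 | 1/4 | 0 | $n^{-1/5}$ | $(n\log n)^{-3/16}$ |
| 2 | 1/2 | 1/4 | 0 | $n^{-1/4}$ | $n^{-1/4}$ |
| 2 | 1/6 | 1/12 | 1/4 | $n^{-1/8}$ | $(n\log n)^{-1/10}$ |

In the first row, a floor of order $n^{-\theta}$ restores adaptation exactly when $\theta\le1/2$. In the second, every density in the model is continuous and uniformly bounded. In the last, $\theta_*<0$, and adaptation fails despite a constant floor.

## 7 Proofs

Constants $c,C$ may change from line to line and never depend on $n$ or $f$. In Section 7.2 they depend only on $r$.

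### 7.1 Preparatory results

Let $\Pi_I$ be the orthogonal projection in $L_2(I)$ onto polynomials of degree less than $r$, and let $e_I=e_I(g)=\|g-\Pi_Ig\|_I$. For $s>0$ we use the standard inequality

$$\Big\|\Big(2^{js}\big\|(e_I)_{I\in\mathcal D_j}\big\|_{\ell_p}\Big)_{j\ge0}\Big\|_{\ell_q}\le C\|g\|_{B^\alpha_{p,q}}.\tag{9}$$

It follows from the characterization of Besov spaces by local polynomial approximation in $L_p$ (DeVore and Popov, 1988). One passes from $L_p$ to $L_2$ by Hölder's inequality when $p\ge2$, and by a telescoping sum with geometric weights when $p<2$.

Suppose $p<\infty$ and $\|g\|_{B^\alpha_{p,q}}\le M$. Following Birman and Solomjak (1967), bisect intervals as long as $e_I>D^{-\alpha-1/2}$. By (9), at most $\min\{2^j,CD^{1+sp}2^{-jsp}\}$ intervals of level $j$ are bisected. The process therefore ends with at most $CD$ intervals, each with $e_I^2\le D^{-2\alpha-1}$. Rescaling $D$ by a constant gives

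$$\sigma_D(g)\le CD^{-\alpha}\qquad(D\ge1).\tag{10}$$

In the other direction, let $\psi_1,\dots,\psi_T\in C^r(\mathbb R)$ be supported in $[0,1]$, with $\|\psi_i\|_{C^r}\le A_i$. Put $\psi(x)=\sum_{i=1}^T\psi_i(2Tx-i+1)$. The supports of the summands do not overlap, so

$$\omega_r(\psi,t)_p\le C\min\{1,(Tt)^r\}\Big(\frac1T\sum_iA_i^p\Big)^{1/p}.$$

Hence, for $0<\gamma<r$ and with the usual change for $p=\infty$,

$$\|\psi\|_{B^\gamma_{p,q}}\le CT^\gamma\Big(\frac1T\sum_iA_i^p\Big)^{1/p}.\tag{11}$$

Finally, let $7B$ be the interval concentric with $B$ and seven times as long. By equivalence of norms in finite dimension, every polynomial $W$ of degree at most $2r$ satisfies

$$\sup_{7B}|W|\le\frac{C}{|B|}\int_B|W|.\tag{12}$$

*Proof of Lemma 1.* Since $\mathbb P(X<\Lambda/2)\le e^{-\Lambda/8}$,

$$\mathbb E(1+a+X)^{-l}\le C(1+a+\Lambda)^{-l},\qquad l=1,4.\tag{13}$$

For $a\ge1$ take $v_a(x)=a/(a+x)$. The bounds on the mean follow from Jensen's inequality and (13).

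For $a<1$ let $k=\lceil1/a\rceil$, let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and put

$$W(y)=\frac{1-\mathcal T_k(1-2y)/\mathcal T_k(1+2k^{-2})}{1+k^2y}.$$

The numerator vanishes at $y=-k^{-2}$, so $W$ is a polynomial of degree $k-1$. Convexity on $[1,\infty)$ and $\mathcal T_k'(1)=k^2$ give $\mathcal T_k(1+2k^{-2})\ge3$. Hence

$$\tfrac23\le(1+k^2y)W(y)\le\tfrac43\qquad(0\le y\le1).$$

Write $W(1-z)=\sum_{j<k}c_jz^j$. Since this polynomial is bounded by $4/3$ on $[0,1]$, Bernstein's growth inequality and Cauchy's estimates give $\sum|c_j|\le e^{Ck}$. With $0^0=1$, define

$$v_a(x)=\sum_{j<k}c_j\Big(\frac12-\frac jk\Big)^x+\frac1{k(1+x)}.$$

Then

$$\mathbb Ev_a(X)=e^{-\Lambda/2}\,W(1-e^{-\Lambda/k})+\frac{1-e^{-\Lambda}}{k\Lambda}.$$

Both terms are positive. For $\Lambda\le1$ the first has order $1/(1+k\Lambda)$ and the second is at most $1/k$. For $\Lambda\ge1$ the second has order $1/(k\Lambda)$ and the first is at most $Ce^{-\Lambda/2}/k$. Thus $\mathbb Ev_a(X)\asymp1/(1+k\Lambda)\asymp u$.

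In both constructions,

$$|v_a(x+1)-v_a(x)|\le Ce^{C/a}a(1+a+x)^{-2}.$$

For $a<1$ this uses $|1/2-j/k|\le1/2$. The Poisson Poincaré inequality $\operatorname{Var}v(X)\le\Lambda\,\mathbb E\{v(X+1)-v(X)\}^2$ and (13) give the variance bound. ∎

*Proof of Lemma 2.* Let $k$ be a power of two with $2r\le k\le4r$. Divide an interval $I$ into $k$ equal parts $I'$. We claim that polynomials $W_1,W_2$ of degree less than $r$ satisfy

$$\big\||W_1|-|W_2|\big\|_I\le C\max_{I'}\big|\|W_1\|_{I'}-\|W_2\|_{I'}\big|.\tag{14}$$

By scaling take $I=[0,1]$. A polynomial of degree at most $2r-2$ with zero integral over every $I'$ has $k$ zeros, and so vanishes. A product of nonzero polynomials is nonzero. Compactness and bilinearity therefore give

$$\max_{I'}\Big|\int_{I'}(W_1-W_2)(W_1+W_2)\Big|\ge c\,\|W_1-W_2\|_I\,\|W_1+W_2\|_I.$$

The left side is at most $2\max_\pm\|W_1\pm W_2\|_I$ times the maximum in (14). So that maximum is at least $c\min_\pm\|W_1\pm W_2\|_I$. Since $||W_1|-|W_2||\le|W_1\pm W_2|$, the claim follows.

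Let $g=\sqrt f$ and $g'=\sqrt{f'}$. Apply (14) to $\Pi_Ig$ and $\Pi_Ig'$ on each dyadic interval of length $k/T$. As $g,g'\ge0$, the triangle inequality gives

$$\|g-g'\|_I^2\le C\sum_{I'}(\|g\|_{I'}-\|g'\|_{I'})^2+Ce_I^2(g)+Ce_I^2(g').$$

Sum over $I$ and apply (9) for $B^\beta_{2,\infty}$. ∎

### 7.2 Proof of Proposition 1

All expectations in this subsection are conditional on $\tilde g$. Sums over $I\subset B$ run over bins.

*The blocks.* Every piece has $\lambda_P\ge1$. A light block is therefore strictly contained in a piece, and its dyadic parent lies in the same piece. The parent has $\lambda$-mass at least $1/L$. On the piece, $\tilde f$ is a polynomial of degree at most $2r-2$ that is positive on $\mathbb R$. By (12) and the definition of heavy blocks,

$$\lambda_B\ge c/L\qquad\text{for every block }B.\tag{15}$$

If $B$ is irregular, this polynomial has a complex zero $z$ within distance $|B|$ of $B$. Otherwise each of its linear factors would vary in modulus by at most a factor two over $B$. Fix a piece and a zero, and let $B^*$ be a longest irregular block associated with them. All the associated blocks lie in $7B^*$, so by (12) their total $\lambda$-mass is at most $C\lambda_{B^*}\le C$. Summing over pieces and zeros,

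$$\sum_{B\ \mathrm{irregular}}\lambda_B\le CD.\tag{16}$$

*The mean.* Write

$$h_I=\sqrt{\Lambda_I}-\sqrt{\lambda_I},\qquad\chi_I=\frac{(\Lambda_I-\lambda_I)^2}{\lambda_I},\qquad u_B=\frac{\lambda_B}{\lambda_B+\Lambda_B}.$$

Poisson moment formulas give

$$\mathbb EU_I=\chi_I,\qquad\operatorname{Var}U_I=\frac{2\Lambda_I^2+4\Lambda_I(\Lambda_I-\lambda_I)^2}{\lambda_I^2}.\tag{17}$$

Put

$$\Phi_B=u_B\chi_B=\frac{(\Lambda_B-\lambda_B)^2}{\Lambda_B+\lambda_B},\qquad\Psi_B=u_B^3\sum_{I\subset B}\chi_I.$$

Then $h_B^2\le\Phi_B\le2h_B^2$. By Lemma 1 and independence,

$$\bar S\asymp\Delta:=\sum_B\Phi_B+\sum_{B\ \mathrm{regular}}\Psi_B\ge0.\tag{18}$$

We bound $\sum_{I\subset B}h_I^2$, which never exceeds $\Lambda_B+\lambda_B$, in four cases.

- If $B$ is heavy, it equals $h_B^2\le\Phi_B$.
- If $\Lambda_B\ge3\lambda_B$, it is at most $\Lambda_B+\lambda_B\le4\Phi_B$.
- If $\Lambda_B<3\lambda_B$ and $B$ is regular, it is at most $64\Psi_B$, because $h_I^2\le\chi_I$ and $u_B\ge1/4$.
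- If $\Lambda_B<3\lambda_B$ and $B$ is irregular, it is at most $4\lambda_B$.

With (16) and (18), this proves the first inequality in (6).

*The variance.* By (2) and (15),

$$\mathbb E(V_B^{(l)})^2\le e^{CL}u_B^2,\qquad\operatorname{Var}V_B^{(l)}\le \frac{e^{CL}u_B^2}{\lambda_B+\Lambda_B}.$$

Using (17) and $\Phi_B\le\lambda_B+\Lambda_B$, we get

$$\operatorname{Var}(V_B^{(1)}U_B)\le e^{CL}\Big\{u_B^2\operatorname{Var}U_B+\frac{\Phi_B^2}{\lambda_B+\Lambda_B}\Big\}\le e^{CL}(2+5\Phi_B).$$

Now let $B$ be regular. Every bin has $\lambda_I\ge D/T$, and $\lambda_B\le1$. Hence

$$\Psi_B\le u_B^2(\Lambda_B+\lambda_B)^2\frac TD\le\frac TD,\qquad u_B(1+\Lambda_B)\le1.$$

Also, (17) gives $\operatorname{Var}U_I\le4+4(1+\Lambda_B)\chi_IT/D$ for $I\subset B$. The term for $B$ in the second sum of (5) thus has second moment at most

$$e^{CL}\Big\{u_B^6\sum_{I\subset B}\operatorname{Var}U_I+\Psi_B^2\Big\}\le e^{CL}\Big\{4T|B|+5\Psi_B\frac TD\Big\}.$$

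Different blocks contribute independently, there are at most $T$ of them, and $D\le T$. Therefore $\operatorname{Var}S\le e^{CL}T(1+\Delta/D)$. By (18), this implies the second inequality in (6). ∎

### 7.3 The mean of the statistic over a Besov ball

**Proposition 2** *Let $f\in\mathcal F^\alpha_{p,q}(M,\epsilon)$ with $p\le4$ and $s>0$. If $\tau=0$, assume $q\le p$. Then*

$$\bar S\le CNH^2(f,\tilde f)+\frac{Cn^2(nL)^{-\kappa}}{D+n\epsilon}\max(T^\tau,D^\tau).\tag{19}$$

*Proof.* Over any family of disjoint intervals, $\sum h_I^2\le NH^2(f,\tilde f)$. This bounds $\sum_B\Phi_B$ in (18).

For a bin $I$ in a regular block $B$, put

$$m_B=\frac{\Lambda_B+\lambda_B}{T|B|}\ge\frac{D+N\epsilon}T,\qquad z_I=N\|g-\Pi_Bg\|_I^2.$$

Regularity gives $\lambda_I\asymp u_Bm_B$. By (12), $N\|\Pi_Bg\|_I^2\le C\Lambda_B/(T|B|)$. Thus $\Lambda_I+\lambda_I\le C(m_B+z_I)$, and

$$u_B\chi_I\le Ch_I^2\,\frac{m_B+z_I}{m_B}\le Ch_I^2+\frac{Cz_I^2}{m_B}.$$

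The last step is clear if $z_I\le m_B$. Otherwise it follows from $h_I^2\le\Lambda_I+\lambda_I\le Cz_I$. Consequently

$$\sum_{B\ \mathrm{regular}}\Psi_B\le CNH^2(f,\tilde f)+\frac{CT}{D+n\epsilon}\sum_{B\ \mathrm{regular}}\sum_{I\subset B}(u_Bz_I)^2.\tag{20}$$

Let $I_j(x)$ be the member of $\mathcal D_j$ containing $x$, and define

$$a_j(x)=2^{j/2}\min\{e_{I_j(x)},(NL)^{-1/2}\}.$$

Fix $x\in I\subset B$ and write $I_j=I_j(x)$. On $I_{j+1}$, the polynomial $\Pi_{I_{j+1}}g-\Pi_{I_j}g$ is the projection of $g-\Pi_{I_j}g$. Its $L_2(I_{j+1})$ norm is therefore at most $e_{I_j}$, and by (12) its supremum there is at most $C2^{j/2}e_{I_j}$. Telescoping from $B$ down to $I$ gives

$$\sqrt T\,\|g-\Pi_Bg\|_I\le C\sum_{j:\,I\subseteq I_j\subseteq B}2^{j/2}e_{I_j}.$$

For these $j$ we have $u_Be_{I_j}^2\le u_B\Lambda_B/N\le\lambda_B/N\le1/(NL)$. Since also $u_B\le1$ and $|B|\le1/D$,

$$\sqrt{u_Bz_IT/N}\le C\sum_{D\le2^j\le T}a_j(x).$$

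Taking fourth powers and integrating,

$$T\sum_{B\ \mathrm{regular}}\sum_{I\subset B}(u_Bz_I)^2\le CN^2\Big\|\sum_{D\le2^j\le T}a_j\Big\|_4^4.\tag{21}$$

By (9) and $p\le4$,

$$\|a_j\|_4^4\le2^j(NL)^{-\kappa}\sum_{I\in\mathcal D_j}e_I^p\le C(NL)^{-\kappa}2^{j\tau}.$$

If $\tau\ne0$, Minkowski's inequality and a geometric sum bound (21) by $CN^2(NL)^{-\kappa}\max(T^\tau,D^\tau)$.

If $\tau=0$ and $q\le p$, we use the splitting argument of Hedberg (1972). Let $G=\sup_j2^{j\alpha}a_j$. By (9),

$$\int G^p\le\sum_j2^{jsp}\sum_{I\in\mathcal D_j}e_I^p\le C.$$

Also $a_j\le\min\{2^{j/2}(NL)^{-1/2},2^{-j\alpha}G\}$. Split the sum over $j$ where these two bounds cross. Since $4/(2\alpha+1)=p$, this yields $(\sum_ja_j)^4\le CG^p(NL)^{-\kappa}$, and the same bound on (21) follows. Substitution in (20) proves (19). ∎

If $\tau=0$ and $q>p$, Minkowski's inequality gives (19) with an extra factor $(1+\log T)^4$ in the last term. Running the next proof with $\rho_n\log n$ in place of $\rho_n$ then gives Remark 2.

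### 7.4 Proof of Theorem 1

*Coverage.* For admissible $T$, (6) and the choice of $L_T$ give

$$\operatorname{Var}(S_T\mid\tilde g)\le e^{C_1}(T/D_T^2)^{1/2}(\bar S_T+D_T)^2.\tag{22}$$

By Chebyshev's inequality, the event $\bar S_T>2S_T+D_T$ has probability at most $4e^{C_1}(T/D_T^2)^{1/2}$. The ratio $T/D_T^2$ at least doubles when $T$ doubles, and it is at most $1/K_0$. These probabilities thus sum to at most $14e^{C_1}K_0^{-1/2}\le\eta$.

Outside these events, (6) gives $NH_{\hat T}^2(f,\tilde f_{\hat T})\le2C_1R$. For $f\in\mathcal H$, the search in Step 3 then succeeds, because $H_{\hat T}\le H$ and the candidates are dense. The triangle inequality gives $NH_{\hat T}^2(f,\hat f)\le12C_1R$. Since $\hat T^{-2\beta}\le R/n$, Lemma 2 gives $H(f,\hat f)\le\hat\rho$.

*Radius.* It suffices to consider large $n$. By (22), for any fixed admissible $T$,

$$\mathbb E\hat\rho^2\le\frac Cn\,(\mathbb E\bar S_T+D_T).\tag{23}$$

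For the bound over $\mathcal H$, take the smallest $T$ with $D_T\le T$. It is admissible, and $T\asymp D_T\asymp n^{1/(2\beta+1)}$. For a bin $I$ in a light block,

$$u_B\chi_I\le\frac{2h_I^2u_B(\Lambda_I+\lambda_I)}{\lambda_I}\le\frac{2T}{D_T}h_I^2.$$

So $\bar S_T\le CNH^2(f,\tilde f_T)$. Now (4), (10) for $B^\beta_{2,\infty}$, and (23) give the first bound.

For the bound over $\mathcal G$ we may assume $p\le4$. Indeed, if $p>4$ then $B^\alpha_{p,q}\subset B^\alpha_{4,q}$, and replacing $p$ by $4$ does not change $\rho_n$. Note that

$$4\beta+\tau=\kappa(2\beta+1)-p(\alpha-\beta).\tag{24}$$

With (8), this shows that $\rho_n=o(n^{-\beta/(2\beta+1)})$.

Take the largest power of two $T$ with $T^{-\beta}\ge K_0\rho_n$, and write $D=D_T$ and $L=L_T$. Then $D/T\to0$ and $D^2/T\ge K_0$, so $T$ is admissible. Also $D\asymp n\rho_n^2$ and $D\ge n^{1/(2\alpha+1)}$. By (4) and (10), the first term of (19) has expectation at most $CD$. By (23), it remains to bound the second term by $CD$.

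If $\tau\le0$, that term is at most $Cn^{p/2}D^{\tau-1}$. This is at most $CD$, since $D^{2-\tau}=D^{p(2\alpha+1)/2}\ge n^{p/2}$.

If $\tau>0$, its ratio to $D$ is at most

$$\frac{C(nL)^{-\kappa}}{F(\rho_n)},\qquad\text{where }F(\rho)=(\rho^2\vee\epsilon)\rho^{2+\tau/\beta}.$$

Because $\epsilon=\epsilon_0n^{-\theta}$, the solution of $F(\rho)=n^{-\kappa}$ has order $n^{-\gamma}$ for some fixed $\gamma$, and $\rho_*=n^{-\gamma+o(1)}$. There are two cases.

- If $\gamma\ge2\beta/(4\beta+1)$, then $F(\rho_n)\ge cn^{-\kappa}$, and $L\ge1$ suffices.
- If $\gamma<2\beta/(4\beta+1)$, then $D^2/T\ge n^c$, so $L\ge c\log n$. Now use $F(\rho_n)\ge F(\rho_*)=(n\log n)^{-\kappa}$.

The ratio is bounded in both cases. ∎

### 7.5 Moment matching with rare spikes

**Lemma 3** *There are absolute constants $b_0$ and $C$ such that, for $b\ge b_0$ and every integer $K\ge1$, there are finitely supported probability measures $\nu_0,\nu_1$ with the following properties.*

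*(a) Their first $K$ moments agree.*

*(b) $\nu_0$ is supported in $\{0\}\cup[b/2,bK^2]$, $\nu_1$ is supported in $\{-1,1\}\cup[b/2,bK^2]$, and $\nu_1\{-1\}\ge1/8$.*

*(c) $\int_{x>1}x^\gamma\,d\nu_l\le Cb^{\gamma-2}$ for $0\le\gamma\le2$ and $l=0,1$.*

*Proof.* Let $x_0=b/2$ and $x_j=bj^2$ for $1\le j\le K$. Put

$$w(x)=x(x^2-1)\prod_{j=0}^K(1-x/x_j).$$

Let $\nu$ be the signed measure with mass $1/w'(z)$ at each zero $z$ of $w$. It is a multiple of a divided difference on $K+4$ nodes, so it annihilates all polynomials of degree at most $K+2$.

We have $w'(0)=-1$. For $b\ge6$ we also have $w'(1)>0$ and $0<w'(-1)\le2e^{4/b}\le4$. At the other nodes,

$$|w'(x_j)|=(x_j^2-1)\prod_{l\ne j}|1-x_j/x_l|.$$

For $j=0$ the product is at least $1-\pi^2/12$. For $j\ge1$ it equals

$$(2j^2-1)\,\frac{(K-j)!\,(K+j)!}{2\,(K!)^2}\ge\frac{j^2}2.$$

Thus $\int_{x>1}x^2\,d|\nu|\le C$. Since every $x_j\ge b/2$, it follows that $\int_{x>1}x^\gamma\,d|\nu|\le Cb^{\gamma-2}$ for $0\le\gamma\le2$.

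The negative and positive parts of $\nu$ have equal mass, and for large $b$ this mass lies in $[1,2]$. Normalize them to obtain $\nu_0$ and $\nu_1$ respectively. ∎

The perturbations must be linear in $f$ for moment matching to apply, and they must be smooth in $\sqrt f$. The next lemma provides both. Let $\phi(x)=\frac12\sin^{2r}(\pi x)$ on $[0,1]$, and let $\phi=0$ elsewhere.

**Lemma 4** *For all $y\ge-1$, $\ \|\sqrt{1+y\phi}-1\|_{C^r(\mathbb R)}\le C\min\{|y|,|y|^{1/2}\}$.*

*Proof.* We have $\phi\in C^r(\mathbb R)$ and $1+y\phi\ge1/2$, which settles the case $|y|\le1$. For $y>1$ and $x\in[0,1]$,

$$\sqrt{1+y\phi(x)}=\sqrt y\;\Gamma\big(y^{-1/(2r)},\sin\pi x\big),\qquad\Gamma(z_1,z_2)=\big(z_1^{2r}+z_2^{2r}/2\big)^{1/2}.$$

The function $\Gamma$ is smooth away from the origin and positively homogeneous of degree $r$. Its derivatives of order at most $r$ are therefore bounded on $[0,1]^2\setminus\{0\}$. The chain rule completes the proof. ∎

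### 7.6 Proof of Theorem 2

Put $\zeta=(1-2\eta)/8$. We use the usual reduction to testing. Suppose that there are priors $\pi_0,\pi_1$ on densities and finite sets $\mathcal A_0\subset\mathcal G\cap\mathcal H'$ and $\mathcal A_1\subset\mathcal H'$ with

$$\pi_l(\mathcal A_l)\ge1-\zeta,\qquad H(\mathcal A_0,\mathcal A_1)\ge2\rho,\qquad\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\zeta,\tag{25}$$

where $\mathbb P_l$ is the mixture law of the sample under $\pi_l$. An honest ball meets $\mathcal A_l$ with $\mathbb P_l$-probability at least $1-\eta-\zeta$. It thus meets both sets with $\mathbb P_0$-probability at least $1-2\eta-3\zeta$, and then $\hat\rho\ge\rho$. Hence

$$\sup_{f\in\mathcal A_0}\mathbb P_f\{\hat\rho\ge\rho\}\ge1-2\eta-4\zeta=\frac{1-2\eta}2.$$

We treat the three terms of $\rho_n$ separately. In each construction $\delta\in(0,1)$ is a small constant, and the constants $c,C$ do not depend on it.

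**The term $\rho_*$.** Here $\tau>0$, and so $p<4$. Set

$$T=\lceil\rho_*^{-1/\beta}\rceil,\quad K=\lceil2\log T\rceil,\quad\mu=2(\rho_*\vee\sqrt\epsilon),\quad t=\frac{\delta\rho_*}\mu,\quad b=\frac{T}{20Kn\mu\rho_*}.$$

For large $n$ we have $\mu\le1$ and $t\le1$. By (8) and (24), $(n\log n)^{1/(2\beta+1)}\le T\le n^C$, so $K\asymp\log n$. Equation (7) says that $(\mu\rho_*)^2\asymp(n\log n)^{-\kappa}T^\tau$. It follows that

$$b^2\asymp\Big(\frac{T^{2\alpha+1}}{n\log n}\Big)^{p/2}\to\infty,\qquad(\mu\rho_*)^{p/2}\,b^{-\kappa}\asymp T^{-\alpha p}.\tag{26}$$

Fix a smooth $g_0\ge0$ supported in $[1/2,1]$ with $\|g_0\|_2=1$. Choose $c_\mu\in[0,1]$ so that $\|\mu+c_\mu g_0\|_2=1$. Let $\phi_i(x)=\phi(2Tx-i+1)$ for $1\le i\le T$. The supports of these functions divide $[0,1/2]$ into $T$ cells. Define

$$g_\xi=\mu+c_\mu g_0+\mu\sum_{i=1}^T\big(\sqrt{1+t\xi_i\phi_i}-1\big),\qquad Z_\xi=\|g_\xi\|_2^2,\qquad f_\xi=\frac{g_\xi^2}{Z_\xi}.\tag{27}$$

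Under $\pi_l$, let $\xi_1,\dots,\xi_T$ be independent with the law $\nu_l$ of Lemma 3. On the $i$th cell, $g_\xi^2=\mu^2(1+t\xi_i\phi_i)$.

*Normalization.* We have $|Z_\xi-1|\le\rho_*|T^{-1}\sum_i\xi_i|$. The measures $\nu_0$ and $\nu_1$ have a common mean, which is $O(1/b)$ by (b) and (c) applied to $\nu_0$. Both have bounded second moments. Under either prior, therefore,

$$Z_\xi=1+o_P(\rho_*),\qquad\|\sqrt{f_\xi}-g_\xi\|_2=|1-\sqrt{Z_\xi}|=o_P(\rho_*).\tag{28}$$

Since $g_\xi^2\ge\mu^2/2\ge2\epsilon$, we have $f_\xi\ge\epsilon$ with probability tending to one.

*Smoothness.* By Lemma 4, the sum in (27), including its factor $\mu$, satisfies (11) with

$$A_i=C\mu\min\{t|\xi_i|,(t|\xi_i|)^{1/2}\}.$$

Under either prior, Lemma 3(c) and (26) give

$$\mathbb EA_i^2\le C\mu^2t^2\le C\delta^2T^{-2\beta},$$

$$\mathbb E\,A_i^p\mathbf 1\{\xi_i>1\}\le C(\mu^2t)^{p/2}b^{-\kappa}\le C\delta^{p/2}T^{-\alpha p}.$$

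When $\xi_i\le1$, we have $A_i=0$ under $\pi_0$ and $A_i\le C\delta T^{-\beta}$ under $\pi_1$.

Apply Markov's inequality and (11), with $\delta$ small. With probability at least $1-\zeta/2$, the sum has norm at most one in $B^\beta_{2,\infty}$ and in $B^\beta_{p,q}$, and under $\pi_0$ also in $B^\alpha_{p,q}$. The norms of $\mu+c_\mu g_0$ are bounded. For a suitable $M_*$, it follows that $f_\xi\in\mathcal H'$ under $\pi_1$ and $f_\xi\in\mathcal G\cap\mathcal H'$ under $\pi_0$, each with probability at least $1-\zeta/2-o(1)$.

*Separation.* Under $\pi_1$, with probability tending to one, at least $T/10$ cells have $\xi_i=-1$. On such a cell, $g_\xi\le\mu(1-t\phi_i/2)$. Every $\xi'$ in the support of $\pi_0$ has $g_{\xi'}\ge\mu$. Hence

$$\|g_\xi-g_{\xi'}\|_2\ge c\mu t=c\delta\rho_*.$$

Together with (28), this gives sets $\mathcal A_0,\mathcal A_1$ satisfying the first two conditions of (25), with $\rho$ a constant multiple of $\rho_*$.

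*Indistinguishability.* Consider a Poisson process with intensity $2ng_\xi^2$. On $[1/2,1]$ its law does not depend on $\xi$. On the $i$th cell it is the superposition of two independent parts:

- a process with intensity $2n\mu^2(1-t\phi_i)$, which does not depend on $\xi$;
- a $\mathrm{Poisson}(\ell(1+\xi_i))$ number of independent points with density proportional to $\phi_i$, where $\ell=n\mu^2tT^{-1}\int\phi$.

Since $\ell\le n\mu\rho_*/(2T)$, the means $y=\ell(1+\xi_i)$ lie in $[0,K/20]$. Their first $K$ moments agree under the two priors. Expand $e^{-y}y^k/k!$ in powers of $y$ and sum over $k$. The $\ell_1$ distance between the two mixed Poisson laws is then at most

$$2\sum_{m>K}\frac{(K/10)^m}{m!}\le2\sum_{m>K}(e/10)^m\le e^{-K}.$$

The cells are independent under each prior. The two mixture laws of the process are therefore within $Te^{-K}\le1/T$ in total variation.

By (28), the process has at least $n$ points with probability tending to one. Given $\xi$ and this event, $n$ of its points drawn at random without replacement form an i.i.d. sample from $f_\xi$. Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$, which completes (25).

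**The other two terms.** These follow from classical arguments; see Ingster and Suslina (2003) and Tsybakov (2009). Take a smooth $\varphi\ne0$ supported in $[0,1]$, with $\int\varphi=0$ and $|\varphi|\le1/2$. For $0<t\le1$ and $\xi\in\{-1,1\}^T$ put

$$f_\xi(x)=1+t\sum_{i=1}^T\xi_i\varphi(2Tx-i+1).$$

Then $f_\xi\ge1/2$, and (11) applies to $\sqrt{f_\xi}-1$ with $A_i=Ct$.

First let $T=\lceil n^{2/(4\beta+1)}\rceil$ and $t=\delta T^{-\beta}$. Each $f_\xi$ lies in $\mathcal H'$, at distance at least $ct$ from the uniform density, which lies in $\mathcal G\cap\mathcal H'$. Let $\xi,\xi'$ be independent and uniform. The chi-square divergence of the mixture from the law of a uniform sample is

$$\mathbb E\Big(1+\frac{t^2\|\varphi\|_2^2}{2T}\sum_i\xi_i\xi_i'\Big)^n-1\le e^{Cn^2t^4/T}-1\le e^{C\delta^4}-1.$$

For small $\delta$, (25) holds with $\rho\asymp n^{-2\beta/(4\beta+1)}$.

Next let $T=\lceil n^{1/(2\alpha+1)}\rceil$ and $t=\delta T^{-\alpha}$. Now every $f_\xi$ lies in $\mathcal G\cap\mathcal H'$. By the Varshamov–Gilbert bound, at least $2^{T/8}$ of them have mutual distances at least $ct$. The Kullback–Leibler divergences between their sample laws are at most $Cnt^2\le C\delta^2T$. For small $\delta$ and large $n$, Fano's inequality gives some $\xi$ with

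$$\mathbb P_{f_\xi}\{H(\hat f,f_\xi)\ge ct/2\}\ge1-\zeta.$$

By honesty, $\hat\rho\ge ct/2$ with probability at least $1-\eta-\zeta$ under this density.

Taking the largest of the three bounds proves the theorem. ∎

### 7.7 Proof of Corollary 1

The first assertion combines Theorems 1 and 2. Adaptation is thus possible exactly when $\rho_n=O(n^{-\alpha/(2\alpha+1)})$. For the second term of $\rho_n$ this means $\alpha\le2\beta$.

If $p(2\alpha+1)\ge4$, then $\rho_*=0$ and there is no further condition. Otherwise $\tau>0$, and the identity $\kappa(2\alpha+1)=4\alpha+\tau$ gives

$$\frac{\beta\kappa}{4\beta+\tau}<\frac{\alpha\kappa}{4\alpha+\tau}=\frac{\alpha}{2\alpha+1}.$$

So the first entry of (8) is too large by a power of $n$. The second entry is $O(n^{-\alpha/(2\alpha+1)})$ if and only if $\epsilon_0>0$ and

$$\frac{\beta(\kappa-\theta)}{2\beta+\tau}\ge\frac{\alpha}{2\alpha+1}.$$

By the same identity, this inequality is $\theta\le\theta_*$. ∎
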